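# How Many Labeled Observations Make Unseen Data Pile? Kernel Data Piling with Growing Sample Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel maximal data piling (KMDP) sends the training observations of each class to one point. Under a covariance model with $r$ spikes of order $p^\beta$, independent test scores are known to pile as well when $\beta<1$ and the training size $N$ is fixed. We let $N$ grow with the dimension $p$. For $\beta<1$ and smooth kernels, we determine the training and test piles whenever $N$ is of smaller order than the effective dimension of the residual noise, and we show that this range is sharp. The fixed-sample formula is the zeroth-order case of ours, and further terms enter at the scales $N\asymp p^{j(1-\beta)}$. For the Gaussian kernel, we treat every $\beta\ge0$ and all sample sizes polynomial in the effective dimension. Under a mild condition on the factor densities, the test scores of two separated classes pile if and only if $N/p^{r(\beta-1)/2}\to\infty$. In particular, the known obstruction at $\beta=1$ disappears as soon as $N\to\infty$, without feature correction or auxiliary data. The residuals need only four moments.

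## 1 Introduction

A classifier fitted to high-dimensional features can often give the same score to all training observations of a class. This geometry is useful for prediction when new observations also gather at class-specific points. The question is familiar from neural collapse (Papyan et al., 2020) and its role in few-shot transfer (Galanti et al., 2022). We ask how the answer depends on the number of labeled observations.

In high-dimension, low-sample-size (HDLSS) theory (Hall et al., 2005), the basic map with this geometry is maximal data piling (Ahn & Marron, 2010). Linear directions on which test data pile were constructed by Chang et al. (2021) and Kim et al. (2022; 2024). For spikes of order $p$, Nakayama (2026) showed that the linear support vector machine is inconsistent at fixed sample size, and obtained consistency for growing samples by removing estimated spike directions.

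The closest work is Anonymous (2026), which introduced KMDP and whose model we adopt. Its main theorem locates the training and test piles for $\beta<1$ and fixed $N$. The same paper proves that Gaussian-kernel test piling fails at $\beta=1$, and restores it with a consistent estimate of the spike subspace obtained from unlabeled data. It treats large samples only through an iterated limit, with $p\to\infty$ taken first.

Joint growth of $N$ and $p$ has been studied for other kernel problems. El Karoui (2010) approximated kernel matrices of noisy data by modified kernel matrices of the signal, and Liang & Rakhlin (2020) showed that high dimension regularizes interpolation implicitly. We use both ideas. Liao & Couillet (2019) analyzed least-squares kernel classifiers for Gaussian mixtures with bounded covariances and $N\asymp p$. Staircase learning curves for regression with anisotropic inputs appear in Ghorbani et al. (2020) and Rizzi et al. (2026). These papers do not give the KMDP piles or a criterion for piling under diverging spikes.

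Our first theorem extends the main theorem of Anonymous (2026) from fixed $N$ to $N=o(d)$, where the effective dimension $d$ is of order $p$ for bounded residual covariances (Section 3). The piles are determined by derivatives of the kernel along the spike directions. As a consequence, the iterated limit does not describe large samples. For the Gaussian kernel with two spikes orthogonal to the class means, the squared distance between test piles falls through $1,\frac12,\frac13,\dots$ times its iterated limit.

Our second theorem gives the exact sample-size threshold for Gaussian-kernel test piling at every spike strength (Section 4). Piling at $\beta<1$ and its failure at $\beta=1$ are the fixed-$N$ cases of a single condition, $N\gg p^{r(\beta-1)/2}$.

## 2 Piling of training data

Let $\mathsf k$ be a positive-semidefinite kernel with reproducing kernel Hilbert space (RKHS) $\mathcal H$ and feature map $\Phi(x)=\mathsf k(x,\cdot)$. The training sample $(x_i,y_i)_{i\le N}$ contains $n_k\ge2$ observations from class $k\in\{1,\dots,K\}$. Put
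$$G_{ii'}=\mathsf k(x_i,x_{i'}),\qquad \kappa(x)_i=\mathsf k(x,x_i),\qquad E_{ik}=\mathbf 1\{y_i=k\},\qquad f_\alpha=\sum_i\alpha_i\Phi(x_i).$$
Fix $T\in\mathbb R^{K\times(K-1)}$ with $T^\top T=I$ and $T^\top\mathbf 1=0$.

KMDP maximizes the between-class scatter over maps with $K-1$ orthonormal coordinates in $\mathcal H$ that are constant on each training class. For $G\succ0$, Anonymous (2026, Lemma 1) gives the solution
$$g(x)=(Q^\top GQ)^{-1/2}Q^\top\kappa(x),$$
where $(Q,h)$ is the unique solution of $GQ+\mathbf 1h^\top=ET$ and $\mathbf 1^\top Q=0$. We set $g=0$ when $G$ is singular. The value of $g$ on training class $k$ is the *training pile* $\bar g_k$.

Let $\mathcal D$ be the span of all differences $\Phi(x_i)-\Phi(x_{i'})$, and let $\mathcal D_0$ be the span of the within-class differences.

**Lemma 1 (A variational form of KMDP).** *Suppose $G\succ0$. Put $\hat H=(E^\top G^{-1}E)^{-1}$, $\hat J=T^\top\hat HT$ and $\hat\alpha(\boldsymbol c)=G^{-1}E\hat H\boldsymbol c$. Whenever $E^\top\alpha=\boldsymbol c$,*
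$$\alpha^\top G\alpha=\boldsymbol c^\top\hat H\boldsymbol c+\|f_\alpha-f_{\hat\alpha(\boldsymbol c)}\|^2.\tag{1}$$
*The coordinates of $g$ form an orthonormal basis of $\mathcal W=\mathcal D\ominus\mathcal D_0$. With $q=\boldsymbol e_k-\boldsymbol e_l$,*
$$g(x)=\hat J^{-1/2}T^\top\hat HE^\top G^{-1}\kappa(x),\qquad \bar g_k=\hat J^{-1/2}T^\top\hat H\boldsymbol e_k,\qquad \|\bar g_k-\bar g_l\|^2=q^\top\hat Hq.\tag{2}$$

## 3 Piling of independent test data

Let $x_{k,0}$ be an independent observation from class $k$. Write $m_k$ and $C_k$ for the mean and covariance of $g(x_{k,0})$ given the training sample. All limits are taken as $p\to\infty$, and each $n_k$ may depend on $p$.

### 3.1 The feature model and kernel conditions

Observations follow $X_{k,i}=\mu_k+p^{\beta/2}U\xi_{k,i}+R_k^{1/2}\varepsilon_{k,i}$, where $\beta\ge0$ and $U\in\mathbb R^{p\times r}$ has orthonormal columns. We work with $x=X/\sqrt p$, so that
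$$x_{k,i}=\bar\mu_k+LU\xi_{k,i}+v_{k,i},\qquad \bar\mu_k=\frac{\mu_k}{\sqrt p},\quad L=p^{(\beta-1)/2},\quad v_{k,i}=\frac{R_k^{1/2}\varepsilon_{k,i}}{\sqrt p}.$$
The next two assumptions are those of Anonymous (2026), without the restriction to fixed sample sizes.

**Assumption 1 (Features).** The integers $K\ge2$ and $r\ge1$ are fixed. All vectors $\xi_{k,i}$ and $\varepsilon_{k,i}$ are independent and centered, with laws not depending on $i$. The law of $\xi_{k,i}$ does not depend on $p$, and has covariance $\Theta_k\succ0$ and finite fourth moments. The coordinates of $\varepsilon_{k,i}$ are independent, with unit variances and uniformly bounded fourth moments. Moreover,
$$\bar\mu_k^\top\bar\mu_l\to\gamma_{kl},\qquad U^\top\bar\mu_k\to\boldsymbol a_k,\qquad \sigma_{k,p}^2:=\frac{\operatorname{tr}R_k}{p}\to\sigma_k^2\in(0,\infty),\qquad \frac{\operatorname{tr}R_k^2}{p^2}\to0.$$

The last limit is equivalent to divergence of the *effective dimension*
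$$d:=p/\max_k\|R_k\|_{\rm op}.$$

**Assumption 2 (Kernel).** The kernel is $\mathsf k(x,x')=\psi(\|x\|^2,x^\top x',\|x'\|^2)$, with $\psi$ continuous and symmetric in its outer arguments. It is positive semidefinite in every dimension. We have $\psi(u,u,u)>\psi(u,t,u)$ for $0\le t<u$, and $|\psi(u,t,u')|\le C\{1+(uu')^{m_\psi/2}\}$ for some $m_\psi\ge0$. If $m_\psi>2$, then $\sup_{k,p}\mathbb E\|x_{k,0}\|^{2m_\psi+\epsilon}<\infty$ for some $\epsilon>0$.

The fixed-sample theory is expressed through
$$\ell_k=\gamma_{kk}+\sigma_k^2,\qquad B_{kl}=\psi(\ell_k,\gamma_{kl},\ell_l),\qquad \eta_k=\psi(\ell_k,\ell_k,\ell_k)-B_{kk}>0,$$
and the squared mean distances $\Delta_{kl}=\gamma_{kk}+\gamma_{ll}-2\gamma_{kl}$.

### 3.2 Test data piling under weak spikes

For $\beta<1$, the spike displacement $L\xi$ of one observation is negligible. A large sample nevertheless forces $g$ to be nearly flat along the spike directions. To account for this, define the *reduced kernel*
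$$\mathsf k_0\big((z,\sigma),(z',\sigma')\big)=\psi(\|z\|^2+\sigma^2,\;z^\top z',\;\|z'\|^2+\sigma'^2),\qquad \sigma,\sigma'>0,$$
and put $\Psi_{kl}(u,u')=\mathsf k_0\big((\bar\mu_k+Uu,\sigma_{k,p}),(\bar\mu_l+Uu',\sigma_{l,p})\big)$ for $u,u'\in\mathbb R^r$.

Fix an integer $j\ge0$. For multi-indices with $|\nu|,|\nu'|\le j$, set
$$\Gamma_{(k,\nu),(l,\nu')}=\frac{\partial_u^\nu\partial_{u'}^{\nu'}\Psi_{kl}(0,0)}{\nu!\,\nu'!},\qquad (W_k)_{\nu\nu'}=\mathbb E(L\xi_{k,1})^{\nu+\nu'}.$$
Define the deterministic symmetric $K\times K$ matrix $H_p$ by
$$\boldsymbol c^\top H_p\boldsymbol c=\min\Big\{b^\top\Gamma b+\sum_k\frac{\eta_k}{n_k}\,b_k^\top W_k^{-1}b_k\;:\;b_{k,0}=c_k\text{ for all }k\Big\},\tag{3}$$
where $b_k=(b_{k,\nu})_{|\nu|\le j}$. Thus $H_p$ is a Schur complement of an explicit matrix whose size does not grow with $p$. Finally, put
$$B_p=H_p-\operatorname{diag}(\eta_k/n_k),\qquad J_p=T^\top H_pT.$$
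For quadratic forms, $M\approx M'$ means $(1-\delta_p)M'\preceq M\preceq(1+\delta_p)M'$ with $\delta_p\xrightarrow{P}0$.

**Theorem 1 (Test data piling with growing samples).** *Suppose Assumptions 1 and 2 hold with $\beta<1$.*

*(a) For arbitrary sample sizes, $\operatorname{tr}C_k\xrightarrow{P}0$.*

*(b) Suppose that $\psi$ is $C^\infty$ on $\{u,u'>0,\ t^2<uu'\}$ and that $N/d\to0$. Let $j$ satisfy $N=o(p^{(j+1)(1-\beta)})$, and suppose that $\mathbb E\|\xi_{k,1}\|^{2j+2}<\infty$ and $W_k\succ0$ for every $k$. Then $\Pr(G\succ0)\to1$, $\hat H\approx H_p$, and*
$$\bar g_k-t_k^{\rm tr}\xrightarrow{P}0,\qquad m_k-t_k\xrightarrow{P}0,$$
*where $t_k^{\rm tr}=J_p^{-1/2}T^\top H_p\boldsymbol e_k$ and $t_k=J_p^{-1/2}T^\top B_p\boldsymbol e_k$.*

*(c) In the setting of (b), let $k\ne l$ and $\delta_{kl}=(\boldsymbol e_k-\boldsymbol e_l)^\top B_p(\boldsymbol e_k-\boldsymbol e_l)$. Then $\delta_{kl}\ge0$ and*
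$$\frac{\delta_{kl}^2}{\delta_{kl}+\eta_k/n_k+\eta_l/n_l}\le\|t_k-t_l\|^2\le\delta_{kl}.$$
*Hence the two test piles stay apart if and only if $\liminf\delta_{kl}>0$.*

The smoothness condition holds for the linear, polynomial, Gaussian and Laplace kernels. An integer $j$ with the stated growth property always exists, because $d=O(p)$. The conditions on the factors follow from Assumption 1 when $j\le1$, and $W_k\succ0$ holds for every $j$ when the factors have densities and enough moments. The class sizes may be arbitrarily unbalanced, and some may stay bounded.

If $N=o(\min\{d,p^{1-\beta}\})$, we may take $j=0$, and then $B_p\to B$. For fixed $N$ this recovers Theorem 1 of Anonymous (2026) for smooth profiles. At larger sample sizes, the higher-order terms change the answer.

**Corollary 1 (Effect of training sample size).** *Suppose Assumption 1 holds with $\beta<1$ and $N/d\to0$. Suppose the factors have densities and moments of all orders.*

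*(i) For the linear kernel and $j\ge1$, put $S_p=p^{\beta-1}\sum_kn_k\Theta_k/\sigma_k^2$. Then*
$$(B_p)_{kl}=\gamma_{kl}-\boldsymbol a_k^\top S_p(I+S_p)^{-1}\boldsymbol a_l+o(1).$$

*(ii) For the Gaussian kernel $\exp\{-\|x-x'\|^2/(2\tau)\}$, let $U^\top\mu_k=0$ and $n_k=n$ for all $k$. If $p^{2s(1-\beta)}\ll n\ll p^{2(s+1)(1-\beta)}$ for an integer $s\ge0$, then*
$$\|m_k-m_l\|^2\xrightarrow{P}\binom{s+r/2}{s}^{-1}(B_{kk}+B_{ll}-2B_{kl}).$$

In (i), the similarities move from $\gamma_{kl}$ to $\gamma_{kl}-\boldsymbol a_k^\top\boldsymbol a_l$ as $N$ passes $p^{1-\beta}$. KMDP thus removes the spike subspace by itself. In (ii), the factor equals $1/(s+1)$ when $r=2$. The test-pile distance increases with $n$ in the iterated limit (Anonymous, 2026, Corollary 1), but under joint growth it later decreases in steps.

The condition $N=o(d)$ cannot be relaxed to $N=O(d)$.

**Proposition 1 (Sharpness of the range).** *Take the linear kernel, $K=2$, $\beta<1$, $R_k=I$, $U^\top\mu_k=0$, $\Delta_{12}>0$ and $n_1=n_2$, with Gaussian factors and residuals and $\Theta_1=\Theta_2$. If $N/p\to\theta\in(0,1)$, then for $q=\boldsymbol e_1-\boldsymbol e_2$,*
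$$q^\top H_pq\to\Delta_{12},\qquad q^\top\hat Hq\le(1-\theta)\Delta_{12}+o_P(1).$$

## 4 Critical and stronger spikes: the sample-size threshold

When the piles may approach one another, dispersion must be compared with separation. We use the class-distance-normalized variance of Galanti et al. (2022),
$$\mathcal V_{kl}=\frac{\operatorname{tr}C_k+\operatorname{tr}C_l}{2\|m_k-m_l\|^2},$$
with value $\infty$ if $m_k=m_l$.

Put $\Delta^*_{kl}=\Delta_{kl}$ for $\beta<1$ and $\Delta^*_{kl}=\Delta_{kl}-\|\boldsymbol a_k-\boldsymbol a_l\|^2$ for $\beta\ge1$. We call classes $k$ and $l$ *separated* if $\Delta^*_{kl}>0$ or $\sigma_k\ne\sigma_l$. These are the Gaussian-kernel criteria of Anonymous (2026) for weak spikes and for corrected critical spikes, respectively. The next condition is used only to prove necessity.

**Assumption 3 (Factor densities).** Each $\xi_{k,1}$ has a bounded continuous density $\rho_k$. With $\rho=\sum_k\rho_k$, there is $\omega>0$ such that $\Pr\{\rho(\xi_{k,1})\le t\}\ge t^\omega$ for every $k$ and all small $t>0$.

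Gaussian factors with arbitrary covariances $\Theta_k\succ0$ satisfy this assumption.

**Theorem 2 (Exact threshold for test data piling).** *Take the Gaussian kernel with fixed $\tau>0$, and any $\beta\ge0$. Suppose Assumption 1 holds, $\liminf\min_kn_k/N>0$, and $\log N=O(\log d)$.*

*(a) For every class, $\mathbb E\big[\operatorname{tr}C_k+\|m_k-\bar g_k\|^2\big]=O(1/N)$.*

*(b) If classes $k$ and $l$ are separated and*
$$N/p^{r(\beta-1)/2}\to\infty,\tag{4}$$
*then $\mathcal V_{kl}\xrightarrow{P}0$.*

*(c) Conversely, under Assumption 3, $\mathcal V_{kl}\xrightarrow{P}0$ implies (4).*

For bounded residual covariances, the theorem covers every polynomial sample size, including $N\asymp p$ and $N\gg p$. Condition (4) is automatic for $\beta<1$. At $\beta=1$ it says that $N\to\infty$, however slowly, so the critical-spike obstruction is confined to bounded samples. For $\beta>1$, the factors spread over a region of volume of order $L^r=p^{r(\beta-1)/2}$. Piling then occurs exactly when the number of training points per unit volume diverges.

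## 5 Conclusion

Test data piling persists well beyond fixed sample sizes, although the piles move as the sample begins to resolve the spike directions. Formula (3) describes this movement up to the effective dimension. For the Gaussian kernel, condition (4) decides whether piling occurs at any spike strength. We have not determined the pile locations for $N\gtrsim d$ or $\beta\ge1$, nor the threshold for other kernels.

## A Technical details

Constants $c,C>0$ do not depend on $p$ and may change from line to line.

### A.1 Proof of Lemma 1

We have $E^\top\hat\alpha(\boldsymbol c)=\boldsymbol c$ and $G\hat\alpha(\boldsymbol c)\in\operatorname{col}(E)$. Hence $\alpha-\hat\alpha(\boldsymbol c)$ is $G$-orthogonal to $\hat\alpha(\boldsymbol c)$, which gives (1).

Put $Q=G^{-1}E\hat HT\hat J^{-1}$. Then $\mathbf 1^\top Q=0$. Since $T^\top(\hat HT\hat J^{-1}-T)=0$, the columns of $GQ-ET$ are constant. So $Q$ solves the system defining $g$, and $Q^\top GQ=\hat J^{-1}$. This gives (2), using $q\in\operatorname{col}(T)$ for the last identity.

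The coordinates of $g$ are orthonormal, lie in $\mathcal D$, and are orthogonal to $\mathcal D_0$. They form a basis because $\dim\mathcal W=(N-1)-(N-K)$. ∎

### A.2 Two lemmas on the residuals

Let $\Pi$ project onto the span of the class means and the columns of $U$. Its rank is at most $K+r$. Put $v_i^\perp=(I-\Pi)v_i$. Independence, bounded fourth moments and $\operatorname{tr}(R_kR_l)/p^2\le C/d$ give
$$\mathbb E\|\Pi v_i\|^2+\mathbb E(\|v_i\|^2-\sigma_{y_i,p}^2)^2+\mathbb E(v_i^\top v_{i'})^2\le C/d\qquad(i\ne i').\tag{5}$$
Consequently,
$$\sum_i\big\{\|\Pi v_i\|^2+(\|v_i^\perp\|-\sigma_{y_i,p})^2\big\}=O_P(N/d).\tag{6}$$

**Lemma 2.** *Fix $C,\delta>0$. Let $\zeta$ have independent centered coordinates with unit variances and fourth moments at most $C$. Let $Z$ be a deterministic matrix with $\|Z\|_F\le C$ and $\|Z\|_{\rm op}^2\le C/d$. There are $c=c(C,\delta)>0$ and a $\sigma$-field $\mathcal G\subset\sigma(\zeta)$ such that, for all $d\ge d_0(C,\delta)$, the vector $w=Z\zeta-\mathbb E[Z\zeta\mid\mathcal G]$ satisfies*
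$$\Pr(|w^\top e|>t\|e\|\mid\mathcal G)\le2\exp(-cdt^2)\quad\text{for every vector }e\text{ and }t>0,$$
$$\Pr\big(\big|\|w\|-\|Z\|_F\big|>\delta\big)+\Pr\big(\|Z\zeta\|<\|Z\|_F-\delta\big)\le\exp(-cd).$$

*Proof.* For a level $b$, let $\mathcal G$ be generated by the variables $\zeta_h\mathbf 1\{|\zeta_h|>b\}$. Given $\mathcal G$, the coordinates of $\zeta-\mathbb E[\zeta\mid\mathcal G]$ are independent, centered and bounded by $2b$. Hoeffding's inequality gives the first bound.

Write $Z_h$ for the columns of $Z$. Then
$$S^2:=\mathbb E[\|w\|^2\mid\mathcal G]=\sum_h\|Z_h\|^2\operatorname{Var}(\zeta_h\mid|\zeta_h|\le b)\,\mathbf 1\{|\zeta_h|\le b\}.$$
By the fourth-moment bound, the conditional variances and $\Pr(|\zeta_h|\le b)$ tend to one uniformly as $b\to\infty$. Fix $b$ with $|\mathbb ES^2-\|Z\|_F^2|\le\delta^2/8$. Since $\sum_h\|Z_h\|^4\le C^3/d$, Hoeffding's inequality gives $|S-\|Z\|_F|\le\delta/2$ outside an event of probability $2e^{-cd}$.

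Talagrand's (1996) inequality states that a convex $\Lambda$-Lipschitz function of independent variables in $[-1,1]$ differs from its median by more than $t$ with probability at most $4e^{-t^2/(16\Lambda^2)}$. In particular, the median of a nonnegative such function is within $O(\Lambda)$ of its root mean square. Apply this given $\mathcal G$ to $\|w\|$ and $\|Z\zeta\|$, with $\Lambda=O(d^{-1/2})$. Their conditional root mean squares are $S$ and at least $S$, respectively. The second bound follows. ∎

The next proof replaces a net by averaging over small perturbations, in the spirit of Oliveira (2016).

**Lemma 3.** *Let $\Omega$ be the Gram matrix of the unit vectors $v_i^\perp/\|v_i^\perp\|$. If $N/d\to0$, then $\lambda_{\min}(\Omega)\xrightarrow{P}1$.*

*Proof.* Let $\varsigma_k^2=\mathbb E\|v_{k,1}^\perp\|^2$, and let $Y$ have columns $v_i^\perp/\varsigma_{y_i}$. By (6), the column norms tend to one uniformly in probability. It suffices to show, for fixed $\delta\in(0,1/4)$, that the smallest singular value of $Y$ is at least $1-4\delta$ with probability tending to one.

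Take a unit vector $\theta\in\mathbb R^N$ with class blocks $\theta^{(k)}$. Then $Y\theta=Z\zeta$, where $\zeta$ stacks the vectors $\sum_{y_i=k}\theta_i\varepsilon_i/\|\theta^{(k)}\|$ over the nonzero blocks, and $Z$ has blocks $\|\theta^{(k)}\|(I-\Pi)R_k^{1/2}/(\varsigma_k\sqrt p)$. Lemma 2 applies with $\|Z\|_F=1$. Call a vector $\theta$ *bad* if $\|Y\theta\|<(1-\delta)\|\theta\|$. Each fixed vector is bad with probability at most $e^{-cd}$.

Suppose $\|Y\|_F^2\le2N$ and $\|Y\alpha\|<1-4\delta$ for some unit vector $\alpha$. The average of $\|Yu\|^2$ over the unit ball is at most $2$, so $\|Yu\|\le2$ on at least half of that ball. For such $u$,
$$\|Y(\alpha+\delta u)\|<1-2\delta\le(1-\delta)\|\alpha+\delta u\|.$$
Bad vectors therefore fill at least a fraction $\frac12(\delta/2)^N$ of the ball of radius $2$. By Fubini's theorem and Markov's inequality, this has probability at most $2(2/\delta)^Ne^{-cd}\to0$. ∎

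### A.3 Proof of Theorem 1

**Part (a).** Let $x,x'$ be independent class-$k$ observations, and let $\Sigma_k$ be the covariance operator of $\Phi(x)$. Double centering is an orthogonal projection in $L^2$ that annihilates constants. Therefore
$$\|\Sigma_k\|_{\rm HS}^2=\mathbb E\langle\Phi(x)-\mathbb E\Phi(x),\Phi(x')-\mathbb E\Phi(x')\rangle^2\le\operatorname{Var}\mathsf k(x,x').$$
By (5) and $L\to0$, we have $\mathsf k(x,x')\xrightarrow{P}B_{kk}$ and $\|x\|^2\to\ell_k$ in $L^2$. The latter limit and Assumption 2 make $\mathsf k(x,x)$ uniformly integrable. Since $\mathsf k(x,x')^2\le\mathsf k(x,x)\mathsf k(x',x')$, a product of independent factors, $\mathsf k(x,x')^2$ is uniformly integrable too. Hence the variance tends to zero, and $\operatorname{tr}C_k\le(K-1)\|\Sigma_k\|_{\rm HS}\to0$.

**Part (b).** The assumptions on $j$ give
$$\sum_i\|L\xi_i\|^{2j+2}=o_P(1),\qquad\text{and hence}\qquad\max_i\|L\xi_i\|=o_P(1).\tag{7}$$

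*Step 1: a lower bound for $G$.* For any finite collection of points $(z_i,\varrho_i)$ with $\varrho_i>0$, define
$$M(t)_{ii'}=\psi(\|z_i\|^2+\varrho_i^2,\;z_i^\top z_{i'}+t\varrho_i\varrho_{i'},\;\|z_{i'}\|^2+\varrho_{i'}^2),\qquad|t|\le1.$$
For unit vectors $e,e'$ in any dimension, $\alpha^\top M(e^\top e')\alpha$ is the inner product of $\sum_i\alpha_i\Phi((z_i,\varrho_ie))$ and $\sum_i\alpha_i\Phi((z_i,\varrho_ie'))$. Schoenberg's (1942) theorem states that a continuous function of $e^\top e'$ that is positive semidefinite on all spheres is a power series with nonnegative summable coefficients. By polarization, $M(t)=\sum_{m\ge0}M_mt^m$ with every $M_m\succeq0$.

In particular, $M(0)\succeq0$, so $\mathsf k_0$ is a positive-semidefinite kernel on $\mathbb R^{K+r}\times(0,\infty)$. A $C^\infty$ kernel has a $C^\infty$ feature map (Steinwart & Christmann, 2008, Section 4.3); call it $\varphi$. We identify the range of $\Pi$ isometrically with a subspace of $\mathbb R^{K+r}$. Define
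$$\varphi_k(u)=\varphi(\bar\mu_k+Uu,\sigma_{k,p}),\qquad \alpha^\top G^\circ\alpha=\Big\|\sum_i\alpha_i\varphi_{y_i}(L\xi_i)\Big\|^2+\sum_i\eta_{y_i}\alpha_i^2.$$
The symmetric matrix $G^\circ$ depends only on the factors, and $G^\circ\succeq cI$. Each derivative of $\varphi_k$ is bounded on the unit ball, uniformly in $p$.

Now take $z_i=\Pi x_i$ and $\varrho_i=\|v_i^\perp\|$. With $\odot$ denoting the entrywise product, $G=\sum_mM_m\odot\Omega^{\odot m}$. For $m\ge1$, the Schur product theorem gives
$$(M_m\odot\Omega^{\odot(m-1)})\odot\Omega\succeq\lambda_{\min}(\Omega)\operatorname{diag}(M_m).$$
Summing over $m$,
$$G\succeq M(0)+\lambda_{\min}(\Omega)\operatorname{diag}\{M(1)-M(0)\}.$$
By (6) and (7), the $i$th diagonal entry of $M(1)-M(0)$ is $\eta_{y_i}+o_P(1)$, uniformly in $i$. The matrix $M(0)$ is the Gram matrix of the vectors $\varphi(z_i,\varrho_i)$, and the same estimates give
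$$\sum_i\|\varphi(z_i,\varrho_i)-\varphi_{y_i}(L\xi_i)\|^2=o_P(1).$$
We shall repeatedly use the following consequence of the triangle inequality, valid for $P\ge0$:
$$\|F-F'\|^2\le\epsilon^2P\quad\Longrightarrow\quad\Big|\sqrt{\|F\|^2+P}-\sqrt{\|F'\|^2+P}\Big|\le\epsilon\sqrt P.\tag{8}$$
Together with Cauchy–Schwarz and Lemma 3, it yields
$$G\succeq(1-o_P(1))\,G^\circ.\tag{9}$$
In particular, $\Pr(G\succ0)\to1$.

*Step 2: a matching bound for vectors depending only on the factors.* We claim that
$$\alpha^\top(G-G^\circ)\alpha'=o_P(1)\tag{10}$$
whenever $\alpha,\alpha'$ are functions of the factors with norms $O_P(1)$. By polarization, assume $\alpha=\alpha'$. The diagonal entries of $G-G^\circ$ tend to zero uniformly, by (6) and (7).

For $i\ne i'$, let $\mathsf T_{ii'}=(\|x_i\|^2,x_i^\top x_{i'},\|x_{i'}\|^2)$, and let $\mathsf T^\circ_{ii'}$ be its mean given the factors. Then $G_{ii'}=\psi(\mathsf T_{ii'})$ and $G^\circ_{ii'}=\psi(\mathsf T^\circ_{ii'})$. By (6), (7) and $|\Omega_{ii'}|\le1-\lambda_{\min}(\Omega)$, both triples approach $(\ell_{y_i},\gamma_{y_iy_{i'}},\ell_{y_{i'}})$ uniformly in probability. These limit points lie in the open set where $\psi$ is smooth. We may therefore replace $\psi$ by a compactly supported smooth function $\psi_0$ that agrees with it near these points.

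Condition on the factors, on the event $\max_i\|L\xi_i\|\le1$. By Taylor's theorem and (5), the variable $D_{ii'}=\psi_0(\mathsf T_{ii'})-\psi_0(\mathsf T^\circ_{ii'})$ has mean $O(1/d)$ and second moment $O(1/d)$. Terms with disjoint index pairs are independent. Hence $\sum_{i\ne i'}\alpha_i\alpha_{i'}D_{ii'}$ has mean $O(N\|\alpha\|^2/d)$ and variance at most
$$C\|\alpha\|^2\|\alpha\|_1^2/d\le CN\|\alpha\|^4/d.$$
This proves (10).

Put $H^\circ=(E^\top(G^\circ)^{-1}E)^{-1}$ and $A^\circ=(G^\circ)^{-1}EH^\circ$. By (1) and (9),
$$(1-o_P(1))H^\circ\preceq\hat H\preceq A^{\circ\top}GA^\circ.$$
The columns of $A^\circ(H^\circ)^{-1/2}$ are $G^\circ$-orthonormal, so their Euclidean norms are bounded. Applying (10) to them gives
$$\hat H\approx A^{\circ\top}GA^\circ\approx H^\circ.\tag{11}$$

*Step 3: $H^\circ\approx H_p$.* By passing to subsequences, assume that each $n_k$ is constant or diverges. Put $j_k=0$ in the first case and $j_k=j$ in the second. The matrix $\Gamma$ is the Gram matrix of the vectors $\varphi_{k,\nu}=\partial^\nu\varphi_k(0)/\nu!$.

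Expand $\varphi_k(L\xi_i)$ to order $j_k$. By (7), the squared norms of the remainders sum to $o_P(1)$. Thus (8) gives
$$\alpha^\top G^\circ\alpha\approx\Big\|\sum_k\sum_{|\nu|\le j_k}b_{k,\nu}\varphi_{k,\nu}\Big\|^2+\sum_i\eta_{y_i}\alpha_i^2,\qquad b_{k,\nu}=\sum_{y_i=k}\alpha_i(L\xi_i)^\nu.$$
The constraint $E^\top\alpha=\boldsymbol c$ reads $b_{k,0}=c_k$. Given $b_k$, the least value of $\sum_{y_i=k}\alpha_i^2$ is $b_k^\top\hat W_k^{-1}b_k/n_k$, where $\hat W_k$ is the empirical version of $W_k$ at order $j_k$.

For a diverging class, conjugating by $\operatorname{diag}(L^{-|\nu|})$ and applying the law of large numbers gives $\hat W_k\approx W_k$. For a constant class, $\hat W_k=1$. Hence $H^\circ\approx H_p'$, where $H_p'$ is defined by (3) with order $j_k$ in class $k$.

It remains to compare $H'_p$ with $H_p$. For a constant class, the penalty in (3) is at least $c\sum_\nu L^{-2|\nu|}b_{k,\nu}^2$. Since $L\to0$, (8) lets us delete that class's terms with $\nu\ne0$ from $\|\sum b_{k,\nu}\varphi_{k,\nu}\|^2$, at a relative cost $o(1)$. Minimizing the penalty over these coordinates leaves $\eta_kc_k^2/n_k$, because $(W_k)_{00}=1$. So $H_p\approx H_p'$, and (11) gives $\hat H\approx H_p$.

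The choice $b_k=c_kW_k\boldsymbol e_0$ in (3) also shows that $H_p$ is bounded.

*Step 4: the piles.* Let $\boldsymbol c$ be a column of $TJ_p^{-1/2}$, so that $\boldsymbol c^\top H_p\boldsymbol c=1$. Since $\hat H\approx H^\circ\approx H_p$ and $H_p$ is bounded,
$$\hat H\boldsymbol c=H_p\boldsymbol c+o_P(1),\qquad H^\circ\boldsymbol c=H_p\boldsymbol c+o_P(1).\tag{12}$$
Put $\alpha=A^\circ\boldsymbol c$ and $F=\sum_i\alpha_i\varphi_{y_i}(L\xi_i)$. Both have norm $O_P(1)$. By (1) and (11), $\|f_\alpha-f_{\hat\alpha(\boldsymbol c)}\|=o_P(1)$. Applying (10) to the sample enlarged by $x_{k,0}$, we obtain
$$f_{\hat\alpha(\boldsymbol c)}(x_{k,0})=\langle F,\varphi_k(L\xi_{k,0})\rangle+o_P(1)=\frac1{n_k}\sum_{y_i=k}\langle F,\varphi_k(L\xi_i)\rangle+o_P(1).$$
Average the rows of $G^\circ\alpha=EH^\circ\boldsymbol c$ over class $k$. This shows that the last average equals $(H^\circ\boldsymbol c)_k-\eta_kc_k/n_k$, which is $(B_p\boldsymbol c)_k+o_P(1)$. With (2) and (12), we conclude that
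$$J_p^{-1/2}\hat J^{1/2}\bar g_k=t_k^{\rm tr}+o_P(1),\qquad J_p^{-1/2}\hat J^{1/2}g(x_{k,0})=t_k+o_P(1).\tag{13}$$

The matrix $J_p$ may be nearly singular, so we check that $J_p^{-1/2}\hat J^{1/2}\xrightarrow{P}I$. Put $Z=\hat J^{-1/2}(\hat J-J_p)J_p^{-1/2}$, which is $o_P(1)$ because $\hat J\approx J_p$. If $\hat J^{1/2}u=\lambda u$ and $J_p^{1/2}u'=\lambda'u'$, then
$$u^\top(\hat J^{1/2}J_p^{-1/2}-I)u'=\frac{\lambda}{\lambda+\lambda'}\,u^\top Zu'.$$
Summing squares over the two eigenbases gives $\|\hat J^{1/2}J_p^{-1/2}-I\|_F\le\|Z\|_F$, as required.

Bessel's inequality makes $\bar g_k$ and $g(x_{k,0})$ bounded in probability, so the matrix factor in (13) can be removed. Part (a) gives $g(x_{k,0})-m_k\xrightarrow{P}0$, which completes (b).

**Part (c).** We have $b_k^\top W_k^{-1}b_k\ge b_{k,0}^2$ and $\Gamma\succeq0$, so $B_p\succeq0$. Put $M=T^\top B_pT\preceq J_p$ and $w=T^\top(\boldsymbol e_k-\boldsymbol e_l)$. Then $\|t_k-t_l\|^2=w^\top MJ_p^{-1}Mw$. This is at most $w^\top Mw=\delta_{kl}$. By Cauchy–Schwarz, it is at least $(w^\top Mw)^2/(w^\top J_pw)$. ∎

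### A.4 Proofs of Corollary 1 and Proposition 1

*Corollary 1(i).* For the linear kernel, $\eta_k=\sigma_k^2$ and $\varphi_k(u)=\bar\mu_k+Uu$. Coordinates with $|\nu|\ge2$ enter (3) only through the penalty. Minimizing over them replaces $W_k$ by its leading block $\operatorname{diag}(1,L^2\Theta_k)$. Write $u$ for the sum over classes of the first-order parts of the $b_k$. Then
$$\boldsymbol c^\top B_p\boldsymbol c=\min_{u\in\mathbb R^r}\Big\{\Big\|\sum_kc_k\bar\mu_k+Uu\Big\|^2+u^\top S_p^{-1}u\Big\}.$$
Completing the square gives the formula.

*Corollary 1(ii).* Take $j=2s+1$. Here $\Psi_{kl}(u,u')=B'_{kl}e^{-\|u-u'\|^2/(2\tau)}$, where $B'\succeq0$ and $B'\to B$. Thus $\Gamma=B'\otimes\Gamma^{(j)}$, where $\Gamma^{(j)}$ is the corresponding derivative matrix of the Gaussian kernel on $\mathbb R^r$. Let
$$\pi_j=\min\{b^\top\Gamma^{(j)}b:b_0=1\}.$$
Since $\Gamma^{(j)}\succeq\pi_j\boldsymbol e_0\boldsymbol e_0^\top$, dropping the penalty in (3) gives $H_p\succeq\pi_{2s+1}B'$. Taking $b_k=c_kb^*$, with $b^*$ the minimizer at order $2s$, gives
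$$H_p\preceq\pi_{2s}B'+O\big((nL^{4s})^{-1}\big)I=\pi_{2s}B'+o(1)I.$$

By duality, $1/\pi_j$ is the least squared norm of a function in the Gaussian RKHS that equals $1+O(\|u\|^{j+1})$ near zero. This RKHS consists of the functions $e^{-\|u\|^2/(2\tau)}\sum_\nu h_\nu u^\nu$, with squared norm $\sum_\nu\nu!\,\tau^{|\nu|}h_\nu^2$ (Steinwart & Christmann, 2008, Section 4.4). The minimizer uses the Taylor coefficients of $e^{\|u\|^2/(2\tau)}$ through degree $j$. For $j\in\{2s,2s+1\}$, therefore,
$$\frac1{\pi_j}=\sum_{|\nu|\le s}\prod_{i=1}^r\binom{2\nu_i}{\nu_i}4^{-\nu_i}=[t^s](1-t)^{-r/2-1}=\binom{s+r/2}{s}.$$
Hence $B_p\to\pi_{2s}B$. Since $n\to\infty$, parts (b) and (c) of Theorem 1 finish the proof. ∎

*Proposition 1.* The computation for Corollary 1(i) gives $q^\top H_pq\to\Delta_{12}$. By Lemma 1, $q^\top\hat Hq$ is the squared distance from the difference of the sample means to $\mathcal D_0$. This difference equals $\bar\mu_1-\bar\mu_2$ up to a vector of norm $o_P(1)$.

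By rotational invariance, $\mathcal D_0\cap\operatorname{col}(U)^\perp$ is a uniformly distributed subspace of $\operatorname{col}(U)^\perp$ of dimension $N-2-r$. The projection of $\bar\mu_1-\bar\mu_2$ on it has squared length $\theta\Delta_{12}+o_P(1)$. The claimed bound follows. ∎

### A.5 Proof of Theorem 2

We first bound $G$ from below. Bounds of this type appear in Donhauser et al. (2021). The version here allows arbitrary spike strength and needs only four moments.

**Lemma 4.** *For the Gaussian kernel, under Assumption 1 and $\log N=O(\log d)$, there is a constant $\lambda>0$ such that $\Pr\{\lambda_{\min}(G)<\lambda\}\le e^{-c\sqrt d}$ for large $p$.*

*Proof.* Rescale the observations so that $\tau=1$. Applying Lemma 2 to each residual, write $x_i=u_i+w_i$, where $u_i$ collects the mean, the spike and $\mathbb E[v_i\mid\mathcal G_i]$. Outside an event of probability $CN^2e^{-c\sqrt d}$, we have $c\le\|w_i\|\le C$ and
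$$|w_i^\top e|\le d^{-1/4}\|e\|\qquad\text{for }e\in\{w_{i'},\;u_i-u_{i'},\;x_{i'}-u_i\},\quad i\ne i'.$$
Indeed, each such $e$ is fixed once we condition on $\mathcal G_i$, on $\xi_i$ and on the variables of the other observations.

Fix an integer $D\ge1$ with $Nd^{-D/4}\to0$, and define $h_i\in\mathcal H$ by
$$h_i=\partial_t^D\big\{e^{t^2\|w_i\|^2/2}\Phi(u_i+tw_i)\big\}\big|_{t=0},\qquad\text{so that}\qquad h_i(x)=\{w_i^\top(x-u_i)\}^De^{-\|x-u_i\|^2/2}.$$
Then $h_i(x_i)\ge c$, and $|h_i(x_{i'})|\le Cd^{-D/4}$ for $i'\ne i$.

With $z=u_i-u_{i'}$, the inner product $\langle h_i,h_{i'}\rangle$ is the derivative $\partial_t^D\partial_{t'}^D$ at zero of
$$\exp\{-\|z\|^2/2-t\,z^\top w_i+t'z^\top w_{i'}+tt'w_i^\top w_{i'}\}.$$
For $i=i'$ it equals $D!\|w_i\|^{2D}$. For $i\ne i'$ it is a fixed linear combination of the terms
$$e^{-\|z\|^2/2}(w_i^\top w_{i'})^m(z^\top w_i)^{D-m}(z^\top w_{i'})^{D-m},\qquad0\le m\le D,$$
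each of which is $O(d^{-D/4})$.

The off-diagonal parts of the matrices $(h_i(x_{i'}))$ and $(\langle h_i,h_{i'}\rangle)$ therefore have operator norm $o(1)$. For every $\alpha$,
$$c\|\alpha\|^2\le\Big\langle\sum_i\alpha_ih_i,f_\alpha\Big\rangle\le C\|\alpha\|\,\|f_\alpha\|,$$
which proves the lemma. ∎

**Part (a).** We use the leave-one-out principle, as Vapnik & Chapelle (2000) do for support vector machines. Add $x_{k,0}$ to the sample, and let $G,\mathcal D,\mathcal D_0,\mathcal W$ refer to the enlarged sample. Suppose $G\succeq\lambda I$. For an index $i$ in class $k$, the superscript $-i$ indicates that observation $i$ is omitted.

Put $\delta_i=\Phi(x_i)-\Phi(x_{i'})$ for another index $i'$ in that class, so that $\|\delta_i\|^2\le2$. Let the unit vectors $e_i$ and $e_i'$ span $\mathcal D_0\ominus\mathcal D_0^{-i}$ and $\mathcal D\ominus\mathcal D^{-i}$, respectively. There are two orthogonal decompositions
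$$\mathcal D\ominus\mathcal D_0^{-i}=\mathcal W\oplus\operatorname{span}(e_i)=\mathcal W^{-i}\oplus\operatorname{span}(e_i').$$
Since $\delta_i\in\mathcal D_0^{-i}\oplus\operatorname{span}(e_i)$, they give
$$\|g^{-i}(x_i)-\bar g_k^{-i}\|^2=\|P_{\mathcal W^{-i}}\delta_i\|^2\le2\|P_{\mathcal W^{-i}}e_i\|^2=2(1-\langle e_i,e_i'\rangle^2)=2\|P_{\mathcal W}e_i'\|^2.$$

If $f_\alpha\in\mathcal W$ has unit norm, then $f_\alpha-\alpha_i\delta_i\in\mathcal D^{-i}$. Hence $\sum_i\langle f_\alpha,e_i'\rangle^2\le2\|\alpha\|^2\le2/\lambda$. Summing over an orthonormal basis of $\mathcal W$,
$$\sum_{y_i=k}\|g^{-i}(x_i)-\bar g_k^{-i}\|^2\le4(K-1)/\lambda.$$
Each summand is at most $2$ on every event. By exchangeability and Lemma 4,
$$\mathbb E\|g(x_{k,0})-\bar g_k\|^2\le\frac{4(K-1)}{\lambda(n_k+1)}+2e^{-c\sqrt d}=O(1/N).$$
The left side equals $\mathbb E[\operatorname{tr}C_k+\|m_k-\bar g_k\|^2]$.

**Part (b).** By passing to subsequences, assume that $N$ is bounded or diverges. If $N$ is bounded, (4) forces $\beta<1$. Theorem 1 with $j=0$ then gives the claim, because separation implies
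$$B_{kk}+B_{ll}-2B_{kl}=e^{-\sigma_k^2/\tau}+e^{-\sigma_l^2/\tau}-2e^{-(\Delta_{kl}+\sigma_k^2+\sigma_l^2)/(2\tau)}>0.$$

Suppose $N\to\infty$. By (a), it suffices to prove that $N\|\bar g_k-\bar g_l\|^2\xrightarrow{P}\infty$. Order the two classes so that $\sigma_k\le\sigma_l$. Put $P=0$ for $\beta<1$ and $P=UU^\top$ for $\beta\ge1$. For a constant $\Lambda\ge1$, define
$$f(x)=\exp\Big\{-\frac{\|Px\|^2}{2\tau\Lambda^2L^2}\Big\}\exp\Big\{-\frac{\|(I-P)(x-\bar\mu_k)\|^2}{2\tau}\Big\}.$$
For $\beta<1$, we have $\|f\|=1$. For $\beta\ge1$,
$$f=(\Lambda L)^r\,\mathbb E\,\Phi\big((I-P)\bar\mu_k+UZ\big),\qquad Z\sim\mathcal N\big(0,\tau(\Lambda^2L^2-1)I_r\big),$$
so $\|f\|^2=(\Lambda L)^{2r}(2\Lambda^2L^2-1)^{-r/2}\le(\Lambda L)^r$. In both cases $\|f\|^2=o(N)$.

On class $h$, the second factor of $f$ converges in probability to $\theta_h=e^{-(\Delta^*_{kh}+\sigma_h^2)/(2\tau)}$. Separation gives $\theta_k>\theta_l$. Since $Px_{h,0}/L$ is bounded in probability and $0\le f\le1$,
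$$\lim_{\Lambda\to\infty}\limsup_{p\to\infty}\mathbb E\{f(x_{h,0})-\theta_h\}^2=0.\tag{14}$$

On the event $G\succeq\lambda I$, add to $f$ the minimum-norm interpolant of the values $\theta_{y_i}-f(x_i)$. The resulting function $\tilde f$ is orthogonal to $\mathcal D_0$, so Lemma 1 gives $\theta_k-\theta_l\le\|\tilde f\|\,\|\bar g_k-\bar g_l\|$. Consequently,
$$\frac{(\theta_k-\theta_l)^2}{N\|\bar g_k-\bar g_l\|^2}\le\frac{2\|f\|^2}{N}+\frac{2}{\lambda N}\sum_i\{f(x_i)-\theta_{y_i}\}^2.$$
The left side does not depend on $\Lambda$. By (14) and Markov's inequality, it tends to zero in probability.

**Part (c).** Suppose (4) fails. Then $\beta\ge1$, and $N\le C_0L^r$ along a subsequence.

If $\beta=1$, the sample sizes are constant along a further subsequence. Theorem 2 of Anonymous (2026) applies to fixed sample sizes and factor densities that are positive on an open set. It states that the least conditional class-$k$ test variance of a unit-norm function $f_\alpha$ converges in distribution to an almost surely positive variable. Since $\|m_k-m_l\|\le2$, $\mathcal V_{kl}$ does not tend to zero.

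Now let $\beta>1$, so that $L\to\infty$. Write $z=U^\top x$ and $z_i=U^\top x_i$. In every class, $z$ has density at most $CL^{-r}$. For independent observations $x,x'$ from class $h$, Bessel's inequality gives
$$\|m_h\|^2\le\mathbb E\,\mathsf k(x,x')\le\mathbb E\,e^{-\|z-z'\|^2/(2\tau)}\le CL^{-r}.\tag{15}$$
We show that $\operatorname{tr}C_k+\operatorname{tr}C_l\ge cL^{-r}$ with probability bounded away from zero. The reason is that $g$ has a bump at many isolated training points.

*Step 1: many training points are isolated.* Fix $b_0$ such that $\Pr(\|v_i\|\le b_0)\ge1/2$ in all classes and dimensions. Let $M\ge4$ be a large constant, to be chosen below. Let $V_M$ be the volume of a ball of radius $M$ in $\mathbb R^r$, and put $t=1/(16C_0V_M)$. By Assumption 3, there are compact sets $\mathcal S_h\subset\{\rho_h>0,\ \rho\le t\}$ with $\Pr(\xi_{h,1}\in\mathcal S_h)\ge t^\omega/2$.

Call $i$ *isolated* if
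$$\xi_i\in\mathcal S_{y_i},\qquad\|v_i\|\le b_0,\qquad\|z_i-z_{i'}\|\ge M\quad\text{for all }i'\ne i.$$
Condition on an observation $i$ satisfying the first two requirements. Another observation has $\|z_i-z_{i'}\|<M$ with probability at most $V_ML^{-r}(t+o(1))$, uniformly. This follows because the densities are bounded and continuous and $(z_{i'}-L\xi_{i'})/L\xrightarrow{P}0$.

Fix one index in class $k$ and one in class $l$. Both satisfy the first two requirements with probability at least $t^{2\omega}/16$. Given this, a union bound shows that the third fails for one of them with probability at most $2C_0V_M(t+o(1))\le1/2$. So both are isolated with probability at least $2\pi_M$, where $\pi_M=t^{2\omega}/64$.

The product of the isolated fractions of the two classes thus has mean at least $2\pi_M$. With probability at least $\pi_M$, both fractions are at least $\pi_M$. We work on this event, intersected with $\{G\succeq\lambda I\}$.

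*Step 2: the other points have little influence there.* By (1) and (2),
$$\|\bar g_k-\bar g_l\|^2\ge\lambda(1/n_k+1/n_l)\ge4\lambda/N.$$
Exchanging $k$ and $l$ if necessary, assume $\|\bar g_k\|\ge\sqrt{\lambda/N}$. Write $g=\sum_iA_i\mathsf k(\cdot,x_i)$ with $A_i\in\mathbb R^{K-1}$. Orthonormality gives $\sum_i\|A_i\|^2\le(K-1)/\lambda$, so $\sum_i\|A_i\|\le C\sqrt N$.

For isolated $i$, put
$$\epsilon_i=\sum_{i'\ne i}\|A_{i'}\|e^{-\|z_i-z_{i'}\|^2/(8\tau)}.$$
For fixed $i'$, the isolated points $z_i$ with $i\ne i'$ are at distance at least $M$ from $z_{i'}$ and from one another. Their Gaussian weights therefore sum to at most $Ce^{-M^2/(16\tau)}$, with $C$ independent of $M$. Hence
$$\sum_{i\text{ isolated}}\epsilon_i\le C\sqrt N\,e^{-M^2/(16\tau)}.$$
It follows that a set $\mathcal I$ of at least $\pi_Mn_k/2$ isolated class-$k$ indices satisfies
$$\epsilon_i\le\delta_M\|\bar g_k\|,\qquad\delta_M=C\pi_M^{-1}e^{-M^2/(16\tau)}.$$
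Since $\pi_M$ is a constant times a power of $M$, we have $\delta_M\to0$ as $M\to\infty$.

Let $i\in\mathcal I$. The identity $g(x_i)=\bar g_k$ gives $\|A_i-\bar g_k\|\le\epsilon_i$. If $\|z-z_i\|<M/2$, then $\|z-z_{i'}\|\ge\|z_i-z_{i'}\|/2$ for all $i'\ne i$. For such $x$,
$$\|g(x)-\mathsf k(x,x_i)\bar g_k\|\le2\delta_M\|\bar g_k\|.\tag{16}$$

*Step 3: the variance.* Consider a class-$k$ test observation with $\|v\|\le b_0$. If $\|z-z_i\|\le1$, then $\mathsf k(x,x_i)\ge\kappa_0:=e^{-(1+4b_0^2)/(2\tau)}$. If $M/4\le\|z-z_i\|<M/2$, then $\mathsf k(x,x_i)\le e^{-M^2/(32\tau)}$. Fix $M$ so large that (16) yields, for every $i\in\mathcal I$,
$$\|g(x)\|\ge\tfrac34\kappa_0\|\bar g_k\|\quad\text{in the first case},\qquad\|g(x)\|\le\tfrac14\kappa_0\|\bar g_k\|\quad\text{in the second}.$$

The open balls of radius $M/2$ around the points $z_i$, $i\in\mathcal I$, are disjoint. Given $v$, the density of $z$ on these balls is at least $cL^{-r}$ for large $p$, because $\rho_k$ is bounded below on a neighborhood of $\mathcal S_k$. Each of the two cases therefore occurs, for some $i\in\mathcal I$, with conditional probability at least $cNL^{-r}$.

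Whatever the value of $m_k$, one of the two cases forces $\|g(x)-m_k\|\ge\kappa_0\|\bar g_k\|/4$. Thus
$$\operatorname{tr}C_k\ge cNL^{-r}\|\bar g_k\|^2\ge cL^{-r}.$$
With (15), this gives $\Pr(\mathcal V_{kl}\ge c)\ge\pi_M-o(1)$ along the subsequence. Hence $\mathcal V_{kl}$ does not tend to zero in probability. ∎
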